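\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Von}{V^{\mathrm{on}}}
\newcommand{\Vpro}{V^{\mathrm{pro}}}
\newcommand{\Vind}{V^{\mathrm{ind}}}

\title{The Value of Knowing Future Availability in Bandits with Constrained Arms and Static Hidden States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A discounted bandit with $N$ independent arms is studied. Each arm has a static hidden state with a known prior, a nonnegative reward and noisy signals. The availability of the arms varies exogenously. Online policies are compared with a \textit{prophet}, the Bayes-optimal policy that knows all future availability. For arbitrary availability, the prophet's worst-case advantage is a factor of $N^{1/3}$, up to logarithms. One randomized policy, which needs no model of availability, is within $O(N^{1/3}\log^3N)$ of the prophet on every schedule. Every online policy can lose $\Omega(N^{1/3})$, even when the law of availability is known. Deterministic policies, including index policies, can lose $\Omega(\sqrt N)$ on a worst-case schedule. When availability follows known independent two-state Markov chains, the worst-case advantage falls to $\Theta(\log N)$.
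\end{abstract}

\section{Introduction}

In a multi-armed bandit, a decision maker repeatedly chooses one of $N$ arms in order to collect a large discounted reward. When the states of the arms are hidden, a play earns a reward and also buys information. For independent rested arms, the index policy of Gittins balances the two optimally \cite{Gittins79,Gittins11}. Whittle extended the index to restless arms as a heuristic \cite{Whittle88}.

Information about an arm is useful only if the arm can be played again. Dayanik, Powell and Yamazaki \cite{Dayanik08} studied arms that are intermittently available. They derived the Whittle index and showed that no index policy is always optimal. Mehta, Meshram, Kaza and Merchant \cite{Mehta17} added hidden states to this model, and the restless case was developed in \cite{Kaza19}. In these works the decision maker is given a model of availability. The gains of the index policy in the experiments of \cite{Mehta17} are attributed there to its anticipation of future availability. This raises two questions. How much can knowledge of future availability be worth? What can be guaranteed without any such knowledge?

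Work on sleeping and mortal bandits \cite{Kleinberg10,Chakrabarti08} measures the cost of not knowing the rewards. Our benchmark is different. It must learn the rewards by playing, but it sees the entire availability schedule. It is an information relaxation in the sense of \cite{Brown10}, and a bound against it is a prophet inequality. In optimal stopping, a prophet gains a factor of at most $2$ for independent values, and up to $N$ for $N$ dependent values \cite{Hill92}. Recent work treats mixtures of independent laws \cite{Amani26} and Pandora's problem with disappearing boxes \cite{Pandora26}. In online matching, the factor is constant even with stochastic rewards \cite{KVV90,MehtaPanigrahi12}, but the success probabilities there need not be learned. For bandits with hidden states, we know of no earlier bound in terms of $N$ that improves on the trivial factor $N$.

We answer both questions for independent arms with static hidden states, known priors and nonnegative rewards. Priors and signal laws may differ between arms. Availability is exogenous, meaning that it depends on neither the states nor the actions.
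\begin{enumerate}
\item One randomized online policy is within a factor $O(N^{1/3}\log^3N)$ of the prophet for every schedule and every discount factor (Theorem~\ref{thm:main}).
\item For known independent two-state Markov availability, some online policy is within $O(\log N)$ of the prophet. If breakdowns are also permanent, an index policy achieves this (Theorem~\ref{thm:markov}).
\item For discount factors near one, losses of order $N^{1/3}$ and $\log N$, respectively, cannot be avoided. Every deterministic policy can lose order $\sqrt N$ on some schedule. These lower bounds use identical two-state arms (Theorem~\ref{thm:lower}).
\end{enumerate}

Several ingredients come from earlier work. Truncating and subsampling single-arm policies is a method of Guha and Munagala \cite{Guha13}. Choosing a scale at random is standard in online algorithms \cite{ABFR94}. Our doubling stakes adapt the method of Awerbuch, Azar, Fiat and Leighton for picking a long-lived option \cite{AAFL96}. The Markov case uses Weber's prevailing charges \cite{Weber92}. The main new step concerns a random sample of the arms. We show that online learning on this sample lags so little behind the prophet that the lag can be cleared while the useful arms are still available.

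Section~\ref{sec:model} gives the model, and Section~\ref{sec:sab} collects facts about a single arm. Section~\ref{sec:struct} decomposes the prophet's reward. The policies are in Section~\ref{sec:policy} and the lower bounds in Section~\ref{sec:examples}. Section~\ref{sec:conc} lists open questions.

\section{Preliminaries and Model Description}
\label{sec:model}

There are $N\ge2$ arms. Arm $n$ has a hidden state $X_n$, drawn once from a known prior. Every play of the arm yields the reward $r_n=R_n(X_n)\in[0,1]$, which is not directly observed. The $k$-th play reveals a signal $Z_n(k)$ from a finite set. The joint law of $(X_n,Z_n(1),Z_n(2),\dots)$ is known and arbitrary, and different arms are independent. Let $\F_n(k)$ be generated by the first $k$ signals of arm $n$, and put
\[
m_n(k)=\E[r_n\mid\F_n(k)],\qquad \bar r_n=m_n(0).
\]
Arms with $\bar r_n=0$ earn nothing, so we assume $\bar r_n>0$.

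A \emph{schedule} is an array $y=(y_n(t))$, where $y_n(t)=1$ if arm $n$ is available in slot $t$ and $y_n(t)=0$ otherwise. A slot with $y_n(t)=1$ is an \emph{appearance} of arm $n$. At most one available arm is played in each slot. Let $A_n(t)$ indicate a play of arm $n$ in slot $t$. For $0<\beta<1$, the value of a policy $\phi$ is
\[
V_\phi(y)=\E\Big[\sum_{t\ge1}\beta^{t-1}\sum_{n=1}^N A_n(t)\,r_n\Big].
\]
We write $V_{\phi,T}(y)$ for the expected undiscounted reward in the first $T$ slots.

\begin{definition}
An \emph{online} policy acts in slot $t$ on the basis of past signals, availability up to slot $t$, and private randomization. A \emph{prophet} policy may also use the whole schedule. The largest value of a prophet policy is $V^*(y)$.
\end{definition}

For a random schedule $Y$ that is independent of the states and signals, put
\[
\Vpro=\E\,V^*(Y),\qquad \Von=\sup_{\phi\text{ online}}\E\,V_\phi(Y).
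\]
The \emph{baseline policy} ignores all signals and plays an available arm with the largest $\bar r_n$. It earns at least $V^*(y)/N$, since no policy earns more in a slot than the sum of the available rewards.

\begin{remark}\hspace{1cm}
\begin{itemize}
\item With two states and binary signals, these are the arms of \cite{Mehta17} with identity transition matrix, for which the rested and restless models coincide. As in \cite{Kaza19}, an unavailable arm cannot be played.
\item A policy may be built from several routines, each of which reads the sequence $Z_n(1),Z_n(2),\dots$ from its beginning. Plays by one routine only reveal signals sooner to the others. Every play earns $r_n$, so the rewards of the routines add.
\end{itemize}
\end{remark}

\section{Single-armed bandit problem}
\label{sec:sab}

We omit the subscript $n$ in this section. A number of plays $\tau$ is a \emph{stopping time} if $\{\tau>k\}\in\F(k)$ for all $k$. Define the \emph{cost} of the first $k$ plays, and the number of plays allowed by a budget $b$, as
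\[
C(k)=\sum_{l=0}^{k-1}\frac{\bar r}{m(l)},\qquad \tau(b)=\sup\{k\ge0: C(k)\le b\}.
\]
Here $\bar r/0=\infty$, and below $0\cdot\infty=0$. The first play costs $1$. Later plays are cheap when the signals have been favourable.

\begin{lemma}\label{lem:single}
Fix a schedule and a policy. Let $K$ be the number of plays of the arm up to a given slot.
\begin{enumerate}
\item Given the states and signal sequences of the other arms and the policy's randomization, $K$ is a stopping time.
\item $\E[rC(K)]\le\bar r\,\E K$.
\item $\tau(b)$ is a stopping time, and $\E\tau(b)\le b$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The first $k$ signals of the arm suffice to run the policy until it asks for play $k+1$. This proves 1). We have $r=0$ almost surely on $\{m(l)=0\}$. Conditioning term by term therefore gives
\[
\E[rC(K)]=\bar r\sum_{l\ge0}\Pr(K>l,\ m(l)>0),
\]
which proves 2). The event $\{\tau(b)>l\}=\{C(l+1)\le b\}$ belongs to $\F(l)$ and implies $m(l)>0$. The same identity gives $\bar r\,\E\tau(b)=\E[rC(\tau(b))]\le\bar rb$.
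\end{IEEEproof}

For $0\le\gamma<1$, the Gittins index after $k$ plays is
\[
\nu(k)=\sup_{\tau>k}\frac{\E\big[\sum_{l=k}^{\tau-1}\gamma^{l-k}m(l)\mid\F(k)\big]}{\E\big[\sum_{l=k}^{\tau-1}\gamma^{l-k}\mid\F(k)\big]},
\]
where $\tau$ ranges over stopping times. The \emph{charge} of play $k+1$ is $\underline\nu(k)=\min_{l\le k}\nu(l)$. The following known facts are needed only for Markov availability.

\begin{lemma}[\cite{Gittins11,Weber92}]\label{lem:gittins}
The supremum defining $\nu(k)$ is attained by the first $l>k$ with $\nu(l)<\nu(k)$, taken to be infinite if there is none. For every stopping time $\tau\le\infty$,
\[
\E\sum_{k<\tau}\gamma^km(k)\le\E\sum_{k<\tau}\gamma^k\underline\nu(k).
\]
\end{lemma}

\section{Structural results}
\label{sec:struct}

We first isolate the part of the prophet's reward that the baseline policy does not cover. Set
\begin{equation}\label{eq:par}
L=3\lceil\log_2N\rceil+16,\qquad f=\min\{1,LN^{-1/3}\},\qquad \kappa=2^{14}L^3N^{1/3}.
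\end{equation}
Note that $2^L\ge2^{12}LN^2$.

Fix a schedule $y$, a horizon $T$ and a prophet policy $\psi$. Let $K_n$ be the number of plays of arm $n$ by $\psi$ up to slot $T$, and let $a_n$ be its number of appearances up to $T$. Let $B$ be the baseline's expected undiscounted reward up to $T$. Then
\begin{equation}\label{eq:base}
\sum_n\bar r_n\E K_n\le B,\qquad \bar r_na_n\le B\quad\text{for each }n.
\end{equation}
For integers $s\ge0$, define the event
\[
G_{n,s}=\{2^{s-1}<K_n\le2^s,\quad C_n(K_n)\le K_n/\kappa,\quad \bar r_nK_n>B/N\}.
\]
On this event the prophet plays arm $n$ often and at a low average cost. Call the pair $(n,s)$ \emph{relevant} if $\E[r_n\one_{G_{n,s}}]>\bar r_n/N$.

\begin{lemma}[Decomposition]\label{lem:split}
We have
\[
V_{\psi,T}(y)\le(\kappa+5)B+\sum_{(n,s)\text{ relevant}}2^s\,\E[r_n\one_{G_{n,s}}].
\]
Every relevant pair satisfies $2^s\ge\kappa$, $\ 2^{s-1}<a_n<N2^s$ and $B<N\bar r_n2^s$.
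\end{lemma}
\begin{IEEEproof}
Outside $\bigcup_sG_{n,s}$ we have $K_n\le\kappa C_n(K_n)+B/(N\bar r_n)$. By Lemma~\ref{lem:single} and \eqref{eq:base}, this part of $\sum_n\E[r_nK_n]$ is at most $(\kappa+1)B$. The event $G_{n,s}$ is empty unless $2^s<2a_n$. Hence the pairs that are not relevant contribute at most $\sum_n4a_n\bar r_n/N\le4B$. The remaining claims follow from the definition of $G_{n,s}$, from \eqref{eq:base}, and from $C_n(K_n)\ge1$ when $K_n\ge1$.
\end{IEEEproof}

\begin{remark}
The exponent $1/3$ arises as follows. Suppose the relevant arms are played about $H$ times, at cost at most $H/\kappa$. We select a fraction $f$ of all arms and give each this budget. Their plays occupy about $fNH/\kappa$ slots. The prophet uses only a fraction $f$ of those slots for other selected arms. The selected arms thus fall behind the prophet by about $f^2NH/\kappa$ plays in total. A relevant arm appears at least $H/2$ times, so the whole lag can be cleared during its appearances when $f^2N$ is small compared with $\kappa$. The two losses, $\kappa$ and $1/f$, balance at $N^{1/3}$.
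\end{remark}

\section{Online policies for the multi-armed bandit}
\label{sec:policy}

\subsection{Arbitrary availability}

Arm $n$ has \emph{level} $i$ if $2^{i-1}<\bar r_n\le2^i$. A \emph{scale} is a pair of integers $(i,s)$ with $2^s\ge\kappa$. We describe a routine for one scale. It plays only arms of level $i$, and it uses only the slots assigned to it. The assignment is made online, independently of states, signals and the routine's randomization.

Within the routine, rewards are measured in units of $2^i$. The routine draws $\hat q$ uniformly from the powers of two in $[1/(4N),N]$, of which there are at most $L$. It sets
\[
H=2^s,\qquad h=\Big\lfloor\frac{H}{64L}\Big\rfloor,\qquad w=f\hat q,\qquad \Gamma=\frac{wh}{4},\qquad \delta=\frac{\Gamma}{2N}.
\]
Each arm is \emph{selected} independently with probability $f$, and a fair coin is tossed in each slot. The probabilities and expectations below are taken with the schedule, the assigned slots and $\hat q$ fixed. They are not conditioned on the signals actually seen, and each is determined by the schedule so far.

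\emph{First layer.} Put $\tau_n=\tau_n(H/\kappa)$. A selected arm is \emph{open} while the first layer has played it fewer than $\tau_n$ times. For an assigned slot $t$, let $p_t$ be the probability that some open arm is available. The slot is \emph{crowded} if $p_t>1/4$, and \emph{quiet} otherwise. In quiet slots, and in crowded slots whose coin shows tails, the first layer plays the open available arm with the smallest label, if there is one. A quiet appearance of arm $n$ is \emph{free} if no open arm with a smaller label is available.

\emph{Second layer.} The crowded appearances of arm $n$ are divided into consecutive \emph{blocks} of $4h$ appearances. The following steps are taken when block $j$ begins. Blocks that begin together are handled in the order of their labels.
\begin{enumerate}
\item Let $F_{n,j}$ be the number of earlier free appearances of arm $n$. Let $k_{n,j}$ be the smallest median of its distribution.
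\item Choose $\sigma_{n,j}$ to maximize $\E[(r_n-w)\sigma]$ over the random variables $\sigma\in\{0,\dots,h\}$ that satisfy
\begin{equation}\label{eq:rule}
\{\sigma>l\}\in\F_n(k_{n,j}+l)\ \text{ for all }l,\qquad \sigma=0\ \text{ on }\{\tau_n<k_{n,j}\}.
\end{equation}
There are finitely many such rules. Put $g_{n,j}=\E[r_n\sigma_{n,j}]$.
\item Define the \emph{stake}
\begin{equation}\label{eq:stake}
x_{n,j}=\min\Big\{fg_{n,j},\quad \delta+\sum_{j'<j}x_{n,j'},\quad \Gamma-(\text{sum of all earlier stakes})\Big\}.
\end{equation}
Issue a \emph{ticket} independently with probability $x_{n,j}/(fg_{n,j})$, where $0/0=0$.
\item If the arm is selected, has a ticket and has $F_{n,j}\ge k_{n,j}$, start a \emph{run} of $\sigma_{n,j}$ plays. An unfinished run is abandoned when its block ends.
\end{enumerate}
In a crowded slot whose coin shows heads, the second layer plays the available arm of smallest label that has an unfinished run, if there is one.

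A run can be implemented. When it starts, the first layer has played the arm at least $\min\{\tau_n,k_{n,j}\}$ times. Thus either $\sigma_{n,j}=0$ is known, or the first $k_{n,j}$ signals are known. Each further play supplies the next signal.

For a scale $(i,s)$, let
\[
Q_{i,s}=\sum_{\substack{n\text{ of level }i\\ (n,s)\text{ relevant}}}2^s\,\E[r_n\one_{G_{n,s}}],
\]
in the original units.

\begin{lemma}[One scale]\label{lem:core}
Suppose there is a set $D$ of at most $2^s/(2048L)$ slots with the following property. For every relevant $(n,s)$ with $n$ of level $i$, each appearance of arm $n$ up to $T$ is assigned to the routine or lies in $D$. Then the routine's expected undiscounted reward up to $T$ is at least $fQ_{i,s}/(2^{15}L^2)$.
\end{lemma}

The proof is in Appendix~\ref{app:core}. We now combine the scales.

\emph{The policy $\phi$.} With probability $1/2$, follow the baseline throughout. Otherwise draw two independent uniform residues modulo $L$. Call a scale $(i,s)$ \emph{active} if $i$ and $s$ have these respective residues. An active scale \emph{claims} a slot if that slot is among the first $N2^s$ appearances of some arm of level $i$. Assign each claimed slot to the claimant with the smallest $s$, breaking ties in favour of the largest $i$. Every active scale runs its routine on its assigned slots.

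\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that, for all arms as in Section~\ref{sec:model}, all schedules $y$ and all $0<\beta<1$,
\[
V^*(y)\le c\,N^{1/3}(\log N)^3\,V_\phi(y).
\]
The online policy $\phi$ depends only on the priors and signal laws. In particular, $\Vpro\le cN^{1/3}(\log N)^3\,\Von$ for every exogenous law of availability.
\end{theorem}
\begin{IEEEproof}
Fix $y$, $T$ and $\psi$ as in Section~\ref{sec:struct}. Consider an active scale with $Q_{i,s}>0$. By Lemma~\ref{lem:split}, it claims every appearance up to $T$ of its relevant arms, and $B<N2^{i+s}$. Let $D$ be the set of slots up to $T$ that it claims and loses.

A slot lost to a smaller $s$ is among the first $N2^{s-L}$ appearances of some arm. There are at most $N^22^{s-L}$ such slots. A slot lost to a larger $i$ has an available arm with mean above $2^{i+L-1}$. There are at most $B/2^{i+L-1}<2N2^{s-L}$ of these. Hence
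\[
|D|\le2N^22^{s-L}\le2^s/(2048L),
\]
and Lemma~\ref{lem:core} applies. When the baseline is not chosen, each scale is active with probability $L^{-2}$. Therefore
\[
V_{\phi,T}(y)\ge\frac B2+\frac{f}{2^{16}L^4}\sum_{i,s}Q_{i,s}.
\]
Lemma~\ref{lem:split} gives $V_{\psi,T}(y)\le(\kappa+5)B+\sum_{i,s}Q_{i,s}$. By \eqref{eq:par}, both $\kappa$ and $L^4/f$ are $O(N^{1/3}\log^3N)$. This proves the required ratio for every $T$. Finally, every policy $\chi$ satisfies
\[
V_\chi(y)=(1-\beta)\sum_{T\ge1}\beta^{T-1}V_{\chi,T}(y),
\]
so the ratio also holds for discounted rewards.
\end{IEEEproof}

\begin{remark}\hspace{1cm}
\begin{itemize}
\item The proof gives the same guarantee at all finite horizons simultaneously.
\item The theorem does not extend to all rested arms with moving states. Let every arm start in a state of reward $0$ and move to a state of reward $1$ when played. Offer all arms in slot $1$, one uniformly chosen arm in slot $2$, and none later. Then $\Vpro=\beta$ and $\Von=\beta/N$.
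\end{itemize}
\end{remark}

\subsection{Markov availability}

Now let $Y_1,\dots,Y_N$ be independent Markov chains on $\{0,1\}$ with given initial states and known transition probabilities
\[
\theta_n(y)=\Pr(Y_n(t+1)=1\mid Y_n(t)=y).
\]
This is the availability model of \cite{Dayanik08,Mehta17} without dependence on states or actions.

Let $\zeta$ be an independent horizon with $\Pr(\zeta\ge t)=\beta^{t-1}$. Discounted reward equals expected total reward up to $\zeta$. Fix a prophet policy, and let $K_n$ now count its plays of arm $n$ up to $\zeta$. Let $K_n^0$ count those made in the arm's \emph{initial period}, before it is first unavailable. Let $E_n$ be the event that $Y_n$ has moved from $0$ to $1$ by slot $\zeta$. Outside $E_n$ we have $K_n=K_n^0$. Put $\Lambda=\lceil\ln N\rceil$.

Give arm $n$ the Gittins index with $\gamma_n=\beta\theta_n(1)$. Consider the policy that plays the arm with the largest charge among those still in their initial period, breaking ties by label. It leaves a surviving arm only when that arm's index reaches a new minimum. Hence it always plays one of these arms with the largest index. Denote the value of this index policy by $\Vind$.

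\begin{lemma}[Initial periods]\label{lem:initial}
$\sum_n\E[r_nK_n^0]\le(8\Lambda+2)\Vind$.
\end{lemma}

\begin{lemma}[Arrivals and returns]\label{lem:return}
If $\beta\ge1/2$, then $\sum_n\E[r_nK_n\one_{E_n}]\le(3200\Lambda+2)\Von$.
\end{lemma}

The proofs are in Appendices~\ref{app:initial} and~\ref{app:return}.

\begin{theorem}\label{thm:markov}
For arms as in Section~\ref{sec:model} and known independent two-state Markov availability, $\Vpro\le c(\log N)\Von$, where $c$ is an absolute constant. If $\theta_n(0)=0$ for all $n$, then $\Vpro\le(8\lceil\ln N\rceil+2)\Vind$.
\end{theorem}
\begin{IEEEproof}
For $\beta\ge1/2$, add the two lemmas and use $\Vind\le\Von$. For $\beta<1/2$, an arm first played in slot $t$ earns at most $2\beta^{t-1}r_n$ in total. The time of its first play is independent of $r_n$, and at most one arm is first played in each slot. Hence the prophet earns at most twice the baseline. If every $\theta_n(0)=0$, then $K_n=K_n^0$, and Lemma~\ref{lem:initial} gives the last claim.
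\end{IEEEproof}

\section{Examples and Lower Bounds}
\label{sec:examples}

In this section the arms are identical. Each has $r_n=1$ with probability $\epsilon=N^{-2}$ and $r_n=0$ otherwise, and one play reveals $r_n$.

\begin{theorem}\label{thm:lower}
For these arms, let $N\ge16$ and $1-1/N\le\beta<1$.
\begin{enumerate}
\item There is a law of availability with $\Vpro\ge N^{1/3}\Von/36>0$.
\item For every deterministic online policy $\chi$, there is a schedule with $V^*(y)>0$ and $V^*(y)\ge\sqrt N\,V_\chi(y)/54$.
\item Suppose all arms are initially available and follow independent chains with $\theta_n(1)=1/2$ and $\theta_n(0)=0$. Then $\Vpro\ge(\log_2N)\Von/3072$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We use two observations. First, suppose the prophet tests $k$ arms and then has all of them available for $R$ slots, within the first $N$ slots. Since $\beta^{N-1}\ge1/3$, it earns at least
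\begin{equation}\label{eq:test}
R\big(1-(1-\epsilon)^k\big)/3\ge Rk\epsilon/6.
\end{equation}
Second, whether an arm is ever played is independent of its reward. So in a slot with available set $W$, a policy earns at most $\epsilon$ times the expected number of arms of $W$ that it ever plays.

1) Put $R=\lfloor N^{1/3}\rfloor$ and $k=R^2$. Form $k$ disjoint groups of $R$ arms, and offer group $t$ in slot $t$. Let $W$ contain one uniformly chosen arm from each group. Offer $W$ in the next $R$ slots, and nothing afterwards. The prophet tests the members of $W$ and earns at least $R^3\epsilon/6$.

An online policy earns at most $k\epsilon$ in the first $k$ slots. It tests at most $k/R=R$ members of $W$ there in expectation, and at most $R$ more later. Its value is at most $k\epsilon+2R^2\epsilon=3R^2\epsilon$. The ratio is at least $R/18\ge N^{1/3}/36$.

2) Put $k=\lfloor N/2\rfloor$ and $R=\lfloor\sqrt k\rfloor$. Offer $k$ disjoint pairs in the first $k$ slots. From each pair, put into $W$ an arm that $\chi$ does not play when all revealed rewards are $0$. Then offer $W$ for $R$ slots.

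The policy sees a reward $1$ in the first phase with probability at most $k\epsilon$. So it tests at most $k^2\epsilon\le1$ members of $W$ there in expectation. Its value is at most $k\epsilon+R(R+1)\epsilon\le3k\epsilon$. By \eqref{eq:test}, the ratio is at least $R/18\ge\sqrt N/54$.

3) When an online policy first plays an arm, the arm's remaining lifetime has mean $2$. The arm thus earns at most $2\epsilon$ in expectation. The expected number of slots with an available arm is at most
\[
\sum_{t\ge1}\min\{1,N2^{1-t}\}\le2\log_2N.
\]
Hence $\Von\le4\epsilon\log_2N$.

Put $k=\lfloor(\log_2N)/4\rfloor\ge(\log_2N)/8$. The number of arms available in slot $2k$ is binomial with mean at least $2\sqrt N$. It is therefore at least $k$ with probability at least $1/2$. By \eqref{eq:test} with $R=k$, we get $\Vpro\ge k^2\epsilon/12$. The claim follows.
\end{IEEEproof}

\section{Concluding remarks}
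\label{sec:conc}

For independent arms with static hidden states and exogenous availability, foresight is worth a factor $N^{1/3+o(1)}$ in the worst case. Knowing the law of availability does not improve this exponent. Without that law, randomization is needed to attain it. For known independent two-state chains, the worst-case factor is of order $\log N$.

A gap of order $\log^3N$ remains between the bounds for arbitrary availability. We have not optimized the constants, and we make no claim about the running time of the policies. The value of foresight for restless two-state arms with moving hidden states is also left open.

\appendices

\section{Proof of Lemma~\ref{lem:core}}
\label{app:core}

We consider only slots up to $T$ and measure rewards in units of $2^i$. Call an arm of level $i$ relevant if $(n,s)$ is relevant. For such an arm write $G_n=G_{n,s}$ and $q_n=\E[r_n\one_{G_n}]$. Put $q=\sum_nq_n$, so that $Q_{i,s}$ equals $Hq$ in these units.

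We may assume $q>0$. Then $1/(2N)\le q\le N$, so $q/2<\hat q\le q$ with probability at least $1/L$. Fix such a $\hat q$. It suffices to prove that the expected reward is at least $fHq/(2^{15}L)$.

We will use three facts.
\begin{itemize}
\item Since $H\ge\kappa$, we have $h\ge H/(128L)$.
\item On $G_n$ we have $C_n(K_n)\le H/\kappa$, and hence $H/2<K_n\le\tau_n$.
\item The first layer is unaffected by the second. The set of free appearances of arm $n$ depends only on the slot coins and on the signals and selection of arms with smaller labels. It is independent of the state, signals, selection and tickets of arm $n$. A quiet appearance $t$ fails to be free with probability at most $p_t\le1/4$.
\end{itemize}

Let $I_1$ be the set of relevant arms with at least $H/8$ quiet appearances, and let $I_2$ contain the other relevant arms.

\emph{1. Arms with many quiet appearances.} Let $n\in I_1$. Apply Markov's inequality to $H/8$ of its quiet appearances. With probability at least $1/2$, at least $H/16$ of them are free. The first layer therefore earns from this arm at least
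\[
f\cdot\frac12\cdot\frac H{16}\,\E[r_n\one_{\{\tau_n>H/2\}}]\ge\frac{fHq_n}{32}.
\]
This proves the claim if $\sum_{I_1}q_n\ge q/2$. From now on, assume $\sum_{I_2}q_n\ge q/2\ge\hat q/2$.

\emph{2. The total lag is small.} The first layer plays in an assigned slot $t$ with probability at least $p_t/2$. By Lemma~\ref{lem:single},
\[
\sum_tp_t\le2f\sum_n\E\tau_n\le2fNH/\kappa.
\]
Put $d_t=4p_t$ for assigned slots, $d_t=1$ for unassigned slots in $D$, and $d_t=0$ otherwise. Every appearance $t$ of a relevant arm fails to be free with probability at most $d_t$. For crowded and unassigned appearances this holds because $d_t\ge1$. Define
\[
c_n=2\sum_td_t\Pr(\psi\text{ plays arm }n\text{ in slot }t).
\]
The prophet plays at most one arm per slot. Using \eqref{eq:par} and the bound on $|D|$, we get
\begin{equation}\label{eq:lag}
f\sum_nc_n\le\frac{16f^2NH}{\kappa}+2|D|\le\frac{H}{512L}\le\frac h4.
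\end{equation}

Fix a block $j$ of a relevant arm $n$. Let $S$ be any deterministic set of appearances of that arm before the block. The event $\{F_{n,j}\le k_{n,j}\}$ has probability at least $1/2$. On it, at least $|S|-k_{n,j}$ members of $S$ are not free. Hence
\[
(|S|-k_{n,j})^+\le2\sum_{t\in S}d_t.
\]
Both sides are deterministic, so we may apply this to each realization of the prophet's plays. If $K_{n,j}$ counts its plays of arm $n$ before block $j$, then
\begin{equation}\label{eq:excess}
\E(K_{n,j}-k_{n,j})^+\le c_n.
\end{equation}

\emph{3. Late blocks are profitable.} Let $n\in I_2$. It has more than $H/2-H/8-|D|\ge4hL$ crowded appearances, so at least $L$ of its blocks begin by slot $T$. Let $j$ be one of the last $L$ of these.

From the beginning of block $j$ onwards, the arm has at most $4hL\le H/16$ crowded appearances and at most $|D|\le H/16$ unassigned ones. Also, $k_{n,j}$ is at most the number of earlier quiet appearances. So $k_{n,j}$ and the number of later quiet appearances sum to less than $H/8$. On $G_n$ it follows that
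\[
K_{n,j}-k_{n,j}>\frac H2-\frac H{16}-\frac H{16}-\frac H8\ge h.
\]
Consider
\[
\sigma=\min\big\{h,\ (\min\{K_{n,j},\tau_n\}-k_{n,j})^+\big\}.
\]
By Lemma~\ref{lem:single}, this satisfies \eqref{eq:rule} once the other arms and the prophet's randomization are fixed. These are independent of arm $n$, so $\sigma$ does no better than the maximizer $\sigma_{n,j}$. Moreover, $\sigma=h$ on $G_n$, and $\E\sigma\le c_n$ by \eqref{eq:excess}. Thus
\begin{equation}\label{eq:g}
g_{n,j}\ge\E[(r_n-w)\sigma_{n,j}]\ge hq_n-wc_n.
\end{equation}

\emph{4. The stakes up to slot $T$ sum to $\Gamma$.} They never sum to more. Suppose they sum to less. Then the third term in \eqref{eq:stake} never attains the minimum.

Whenever the second term attains it, the quantity $\delta+(\text{stakes of arm }n\text{ so far})$ doubles. This cannot happen $L$ times, because $(2^L-1)\delta\ge\Gamma$. So each $n\in I_2$ has $x_{n,j}=fg_{n,j}$ in one of its last $L$ blocks. By \eqref{eq:g}, \eqref{eq:lag} and $w=f\hat q$, the stakes sum to at least
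\[
fh\sum_{I_2}q_n-wf\sum_nc_n\ge\frac{wh}2-\frac{wh}4=\Gamma.
\]
This is a contradiction.

Each arm has at most one block that is incomplete at slot $T$. By \eqref{eq:stake}, its stake is at most $\delta$ plus the stakes of that arm's complete blocks. The complete blocks therefore carry total stake at least $(\Gamma-N\delta)/2=\Gamma/4$.

\emph{5. A complete block earns a fixed share of its stake.} Let $\Delta_{n,j}=\sigma_{n,j}$ if arm $n$ is selected and has a ticket for block $j$, and let $\Delta_{n,j}=0$ otherwise. This variable depends only on the signals, selection and tickets of arm $n$. The rule $\sigma=0$ is allowed in \eqref{eq:rule}, so $w\,\E\sigma_{n,j}\le g_{n,j}$. Hence
\[
\E[r_n\Delta_{n,j}]=x_{n,j},\qquad \sum_{n,j}\E\Delta_{n,j}\le\frac\Gamma w=\frac h4.
\]
For a complete block $j$ of arm $n$, consider three events:
\[
F_{n,j}\ge k_{n,j};\qquad \sum_{n'\ne n}\sum_{j'}\Delta_{n',j'}\le h;\qquad \text{the block has at least }2h\text{ heads}.
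\]
The first two hold together with probability at least $1/2-1/4$. The third has probability at least $1/2$ and is independent of them. Their intersection thus has probability at least $1/8$, and it is independent of $(r_n,\Delta_{n,j})$.

On this intersection, other arms take at most $h$ of the heads slots in the block. All $\Delta_{n,j}\le h$ plays are then made. The block therefore earns at least $x_{n,j}/8$ in expectation. By Step 4, the second layer earns at least
\[
\frac{\Gamma}{32}=\frac{f\hat qh}{128}\ge\frac{fHq}{2^{15}L}.
\]
This completes the proof.

\section{Proof of Lemma~\ref{lem:initial}}
\label{app:initial}

We first record a tail bound. If $U$ is geometric on $\{1,2,\dots\}$ with mean at most $\ell$, then
\begin{equation}\label{eq:tail}
\E(U-\Lambda\lceil\ell\rceil)^+=(\E U)(1-1/\E U)^{\Lambda\lceil\ell\rceil}\le\ell/N.
\end{equation}

\emph{1. The index policy earns its charges.} Split its plays of each arm into stretches of constant charge. A stretch begins after $k$ plays with $\nu_n(k)=\underline\nu_n(k)$, and lasts until the index falls below this value. No other arm interrupts it, because the other charges are unchanged and the set of competing arms only shrinks. The arm and the horizon both survive $l$ further slots with probability $\gamma_n^l$, independently of the past and of the signals. By Lemma~\ref{lem:gittins}, the conditional expected reward of the stretch equals its conditional expected charge. So the expected total charge of the index policy is $\Vind$.

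\emph{2. No policy collects more than twice these charges.} This is the usual argument for greedy matching. Run any policy and the index policy on the same signal sequences, schedule and horizon. Suppose the former makes play $k+1$ of arm $n$ in a slot $t\le\zeta$ of that arm's initial period. If the index policy makes play $k+1$ of arm $n$ by $\zeta$, it collects the same charge. Otherwise, the charge it collects in slot $t$ is at least $\underline\nu_n(k)$. Each of its plays is counted at most once in each way. Thus
\begin{equation}\label{eq:charges}
\sum_n\E\sum_{k<K_n^0}\underline\nu_n(k)\le2\Vind.
\end{equation}

\emph{3. Charges bound rewards.} Let arm $n$ be initially available, and put $\ell_n=1/(1-\gamma_n)$. Apply \eqref{eq:charges} to the policy that plays only this arm. With Lemma~\ref{lem:gittins}, this gives
\[
\bar r_n\ell_n\le\E\sum_{k\ge0}\gamma_n^k\underline\nu_n(k)\le2\Vind.
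\]
The length $U_n$ of the initial period, cut off at $\zeta$, is geometric with mean $\ell_n$. For every integer $K\ge0$,
\[
\min\{K,\Lambda\lceil\ell_n\rceil\}\le2\Lambda\min\{K,\ell_n\}\le4\Lambda\sum_{k<K}\gamma_n^k.
\]
Since $K_n^0\le U_n$, Lemmas~\ref{lem:single} and~\ref{lem:gittins} and \eqref{eq:tail} give
\[
\E[r_nK_n^0]\le4\Lambda\,\E\sum_{k<K_n^0}\underline\nu_n(k)+\frac{\bar r_n\ell_n}{N}.
\]
Summing over the initially available arms and using \eqref{eq:charges} proves the lemma.

\section{Proof of Lemma~\ref{lem:return}}
\label{app:return}

Put $e_n=\Pr(E_n)$ and ignore arms with $e_n=0$. Call an appearance \emph{late} if it lies outside the initial period. Let $J_n$ count the late appearances of arm $n$ up to $\zeta$. In this appendix, $\ell_n$ denotes the expected number of appearances up to $\zeta$ when the chain starts in state $1$.

\emph{1. Truncation.} Given $E_n$, the Markov property shows that $J_n$ is geometric with mean $\ell_n$. Given $E_n$, the initial period is empty or has geometric length with mean $1/(1-\gamma_n)\le\ell_n$. Playing only arm $n$ shows that $\bar r_ne_n\ell_n\le\Von$. Applying \eqref{eq:tail} to both geometric variables gives
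\begin{equation}\label{eq:trunc}
\sum_n\E[r_nK_n\one_{E_n}]\le2\Von+2\Lambda\sum_n\E\big[r_n\min\{K_n,\lceil\ell_n\rceil\}\one_{E_n}\big].
\end{equation}

For each $n$, an online policy can privately simulate the schedule and horizon conditioned on $E_n$, together with the other arms and the prophet. It feeds this simulation the real signals of arm $n$. By Lemma~\ref{lem:single}, this defines a randomized stopping time $\tau_n\le\lceil\ell_n\rceil$. The pair $(r_n,\tau_n)$ has the law of $(r_n,\min\{K_n,\lceil\ell_n\rceil\})$ given $E_n$. The last sum in \eqref{eq:trunc} is then $\sum_ne_n\E[r_n\tau_n]$, and
\begin{equation}\label{eq:cap}
\sum_ne_n\E\tau_n\le\E\zeta=\frac1{1-\beta}.
\end{equation}

\emph{2. Late appearances are spread over time.} Let $z_n(t)$ be the probability that slot $t$ is a late appearance of arm $n$, without regard to $\zeta$. Use the norms
\[
\|z\|_p^p=(1-\beta)\sum_{t\ge1}\beta^{t-1}|z(t)|^p.
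\]
Then $\|z_n\|_1=(1-\beta)e_n\ell_n$. We claim that
\begin{equation}\label{eq:spread}
\|z_n\|_2\le5\|z_n\|_1.
\end{equation}
Drop the subscript and put $\lambda=\theta(1)-\theta(0)$. If the arm starts unavailable, then $z(t)=\theta(0)\sum_{l=0}^{t-2}\lambda^l$. Summing geometric series gives
\[
\|z\|_1=\frac{\beta\theta(0)}{1-\beta\lambda},\qquad
\frac{\|z\|_2^2}{\|z\|_1^2}=\frac{1-\beta^2\lambda^2}{\beta(1-\beta\lambda^2)}\le\frac{1+\beta}\beta\le3.
\]
If the arm starts available, then $\theta(1)<1$ because $e_n>0$. In this case $z$ is an average of shifts of the preceding function by the geometric length $U$ of the initial period. By Minkowski's inequality, the ratio $\|z\|_2/\|z\|_1$ grows by at most the factor
\[
\frac{\E\beta^{U/2}}{\E\beta^U}=\frac{1-\theta(1)\beta}{\sqrt\beta\,(1-\theta(1)\sqrt\beta)}\le2\sqrt2.
\]
Since $2\sqrt6<5$, this proves \eqref{eq:spread}.

\emph{3. The online policy.} Select each arm independently with probability $1/100$. A selected arm requests each late appearance until it has been played $\tau_n$ times. The request with the smallest label is served.

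Let $b(t)$ be the probability that some arm is played in slot $t$. By \eqref{eq:cap}, $\|b\|_1\le1/100$, and so $\|b\|_2\le1/10$. The plays of arms with labels below $n$ are independent of $Y_n$. By the Cauchy--Schwarz inequality and \eqref{eq:spread}, the expected number of late appearances of arm $n$ that they occupy up to $\zeta$ is at most
\[
\frac{\|z_n\|_2\|b\|_2}{1-\beta}\le\frac{e_n\ell_n}2.
\]
Let $F_n\le J_n$ count the remaining late appearances, and put $M_n=2\lceil\ell_n\rceil\le4\ell_n$. Then $\E F_n\ge e_n\ell_n/2$, while
\[
\E(J_n-M_n)^+=e_n\ell_n(1-1/\ell_n)^{M_n}\le e_n\ell_n/4.
\]
Hence $\E\min\{F_n,M_n\}\ge e_n\ell_n/4$.

If selected, arm $n$ is played $\min\{\tau_n,F_n\}\ge\tau_n\min\{F_n,M_n\}/M_n$ times. The variable $F_n$ is independent of $(r_n,\tau_n)$ and of the selection of arm $n$. Therefore
\[
\Von\ge\frac1{1600}\sum_ne_n\E[r_n\tau_n].
\]
Substituting this in \eqref{eq:trunc} proves the lemma.

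\end{document}
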